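\documentclass[journal,12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,enumitem,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\T}{^\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal Deterministic Travel in Nonconvex Aggregative Feedback Optimization,\\ and How Large Randomized Teams Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In feedback optimization, a robot can measure its cost only where it stands, so information is paid for with motion. This paper asks how much motion is needed. We consider $N$ robots with exponentially stable position loops and workspace $[0,1]^n$, $n\ge2$. They must reach an $\eps$-stationary point of an unknown, smooth, nonconvex aggregative cost. Distance is charged, while time, communication, and computation are not. For deterministic laws, the optimal worst-case mean travel per robot is $\Theta(\eps^{-(n-1)/(n+1)})$ for every $N\ge2$ and every aggregate dimension $d\ge2n$, with constants independent of $N$ and $d$. In the plane this is $\eps^{-1/3}$, whereas a lone robot needs only bounded travel. Randomization beats this bound in large teams. If $N$ exceeds a constant times $d\eps^{-(n+1)}\log(1/\eps)$, a distributed law succeeds with high probability with mean travel $O(\eps^{-(n-2)/n})$, which is bounded in the plane. For planar teams with $N\ge2$ and $d\ge4$, we also prove that bounded travel requires $N$ to grow polynomially in $1/\eps$, and that motions that never raise the cost above its initial value can need travel $\Omega(\eps^{-3/5})$.
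\end{abstract}

\section{Introduction}

Robot teams are often asked to optimize a cost that cannot be written down in advance, because it depends on a terrain or a field that has to be sensed on site. The scarce resource in such a task is the distance driven. This paper studies that distance for aggregative costs. The related work falls into two groups: (i) aggregative feedback optimization and (ii) the complexity of finding stationary points.

Feedback optimization steers a plant to an optimal steady state using measurements taken along its trajectory~\cite{hauswirth}. In aggregative optimization~\cite{li}, the cost of each agent depends on its own decision and on an average over the team. Carnevale, Mimmo, and Notarstefano~\cite{source} combined the two frameworks. Their law, \textsc{Aggregative Tracking Feedback}, emulates a gradient flow and drives nonlinear agents to the stationary set of a nonconvex cost. Later works learn the unknown costs~\cite{brumali} or dispense with gradients~\cite{mehrnoosh}. These are convergence results for particular laws. They leave open how far the robots have to move, and whether following the gradient is a good way to do so.

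The number of \emph{queries} needed to find a stationary point in low dimension has been studied since Vavasis~\cite{vavasis}, see~\cite{bubeck,hollender,fixeddim}. There, a query may be placed anywhere at unit cost. Our model is different: measurements are free along the path of a robot, for any trial value of the aggregate, and unavailable elsewhere. Moreover, the decision space has dimension $Nn$, and we seek bounds that are uniform in $N$. Path length has been studied for gradient methods under convexity-type conditions~\cite{gupta} and in convex body chasing~\cite{chasing}. We know of no earlier minimax travel bound for nonconvex cooperative optimization.

This paper makes two main contributions. Both concern position-controlled robots in $[0,1]^n$, $n\ge2$, costs with bounded and Lipschitz derivatives, and free communication and computation.

First, we determine the deterministic travel complexity. A distributed law reaches an $\eps$-stationary point with mean travel $O(\eps^{-(n-1)/(n+1)})$. If $N\ge2$ and the aggregate has dimension $d\ge2n$, no deterministic law does better, even a centralized one. Neither constant depends on $N$ or $d$.

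Second, we show that a large randomized team can decouple the problem. The robots sample their mean response to trial values of the aggregate and of its price, compute a fixed point, and then each perform one solitary search. The mean travel drops to $O(\eps^{-(n-2)/n})$, the same bound that we obtain for a lone robot. For planar robots, the bounds on mean travel are as follows (the lower bounds assume $d\ge4$).
\begin{center}
\begin{tabular}{ll}
\hline
One robot & $O(1)$\\
Any $N\ge2$, deterministic & $\Theta(\eps^{-1/3})$\\
Any $N\ge2$, cost never above its initial value & $\Omega(\eps^{-3/5})$\\
Fixed $N\ge2$, randomized & $\Omega(\eps^{-1/5})$ and $O(\eps^{-1/3})$\\
$N\ge Cd\eps^{-3}\log(1/\eps)$, randomized & $O(1)$\\
\hline
\end{tabular}
\end{center}

Several ingredients are borrowed. Warm-starting a descent from a grid, and hiding a stationary point at the end of a narrow valley, go back to~\cite{vavasis}. Our solitary search is the cut-and-flow method of~\cite{bubeck}, retuned for distance. Randomization in large aggregative problems is used in~\cite{bonnans} for costs that are convex in the aggregate, and fixed points in the space of aggregates are classical for large games~\cite{rath}. Our lower bound is inspired by pointer chasing~\cite{nisan}: the valley is cut into pieces, and the piece that tells one subteam where to go is stored in the landscape of the other.

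Section~\ref{sec:setup} describes the model. Section~\ref{sec:laws} gives the laws and the theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:surv} applies them to surveillance. The lemmas are proved in the appendices.

\paragraph*{Notation} $\norm{\cdot}$ is the Euclidean or induced norm, $\one$ is the vector of ones, $e_j$ is the $j$-th basis vector, and $[y,z]$ is a segment. For a closed convex set $Y$, $\Pi_Y$ is the projection onto $Y$ and $\res_Y(y,G):=\norm{y-\Pi_Y(y-G)}$. We write $X:=[0,1]^n$ and $X_\rho:=X\cap\rho\mathbb Z^n$. The symbols $\nabla_1f_i$ and $\nabla_2f_i$ denote partial gradients, and $\nabla\phi_i$ is the transposed Jacobian. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and on the constant $L$ below, and only on $n$ in the lower bounds.

\section{Problem Formulation and Preliminaries}
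\label{sec:setup}

Fix $n\ge2$ and $L\ge1$. Robot $i\in\{1,\dots,N\}$ has position $x_i\in\R^n$, position reference $u_i\in X$, and dynamics
\begin{align}\label{eq:plant}
\dot x_i=p_i(x_i,u_i),\qquad x_i(0)\in X.
\end{align}
The map $p_i$ need not be known.

\begin{assumption}\label{ass:plant}
For every constant reference $\bar u\in X$ and every initial state in $\R^n$, system~\eqref{eq:plant} has a unique solution, and $\norm{x_i(t)-\bar u}\le Le^{-t/L}\norm{x_i(0)-\bar u}$. Moreover, $\norm{p_i(y,\bar u)}\le L\norm{y-\bar u}$ for all $y\in\R^n$.
\end{assumption}

The team addresses the problem
\begin{align}\label{eq:problem}
\min_{x\in X^N}F(x):=\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\R^d.
\end{align}
This is the setup of~\cite{source} with a bounded workspace and with the identity as steady-state map.

\begin{assumption}\label{ass:cost}
The maps $f_i:\R^n\times\R^d\to\R$ and $\phi_i:\R^n\to\R^d$ have $L$-Lipschitz derivatives. A known compact convex set $S\subseteq\{s\in\R^d:\norm s\le L\}$ contains every $\phi_i(X)$. Moreover, $\norm{\nabla\phi_i}\le L$ on $X$ and $\norm{\nabla f_i}\le L$ on $X\times S$.
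\end{assumption}

An \emph{instance} is a list $(f_i,\phi_i)_{i=1}^N$ satisfying Assumption~\ref{ass:cost}. As in~\cite{source}, robot $i$ can measure only $\phi_i(x_i)$, $\nabla\phi_i(x_i)$, and $\nabla f_i(x_i,s)$, where $x_i$ is its current position and $s$ is any value of its choice.

\begin{assumption}\label{ass:net}
The robots exchange real-valued messages over a strongly connected digraph. They have distinct identifiers, and each knows $N$, $L$, $S$, and its own position.
\end{assumption}

Hence the team can elect a root, add local vectors along a spanning tree, and broadcast the result.

The gradient of $F$ with respect to $x_i$ is
\begin{align}\label{eq:grad}
G_i(x)=\nabla_1f_i(x_i,\sigma(x))+\nabla\phi_i(x_i)\lambda(x),\qquad
\lambda(x):=\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,\sigma(x)).
\end{align}
We call $\lambda$ the price of the aggregate. Let $r_i(x):=\res_X(x_i,G_i(x))$. A point $x\in X^N$ is \emph{$\eps$-stationary} if $r_i(x)\le\eps$ for all $i$. For a robot farther than $\eps$ from the boundary, this means $\norm{G_i(x)}\le\eps$. A law \emph{solves} an instance if $x(t)$ converges to an $\eps$-stationary point. The \emph{travel} of robot $i$ is the length of $x_i(\cdot)$ on $[0,\infty)$, and the \emph{mean travel} is its average over $i$.

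The lower bounds allow a much larger class of laws. For fixed $\eps$ and $x(0)$, a \emph{deterministic law} is any map from instances to continuous trajectories starting at $x(0)$ that has the following property.
\begin{itemize}
\item[(C)] Let $x(\cdot)$ be the trajectory on some instance. Suppose that, for each $i$, a second instance has the same $f_i(y,\cdot)$ and $\phi_i(y)$ for all $y$ in a neighborhood of $x_i([0,t])$. Then the two trajectories coincide on $[0,t]$.
\end{itemize}
Such a law may be centralized, and it may read the whole function $f_i(y,\cdot)$ wherever robot $i$ passes. A \emph{randomized law} is a deterministic law that depends measurably on a random seed independent of the instance.

\section{Travel-Efficient Feedback Laws}
\label{sec:laws}

Both laws move the robots from waypoint to waypoint. After waiting at a waypoint $u$, a robot obtains \emph{readings} of $\phi_i(u)$, $f_i(u,s)$, and their derivatives, with an error $\eta$ as small as desired (Lemma~\ref{lem:way}).

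Gradient descent gains about $\eps$ per unit of distance until it is done. Surveying the workspace along lines of spacing $\rho$ costs about $\rho^{-(n-1)}$, and leaves only about $\rho^2$ per robot to be gained. Algorithm~\ref{alg:det} balances the two costs.

\begin{algorithm}[H]
\caption{\textsc{Survey and Descend}}\label{alg:det}
Let $\rho:=1/\lceil\eps^{-1/(n+1)}\rceil$, let $S'\subseteq S$ be a finite $\rho^2$-net, and let $\alpha\in(0,1]$.
\begin{enumerate}
\item \emph{Survey.} Robot $i$ sweeps $X_\rho$ line by line. It stores readings $\tilde f_i(u,s)$, $s\in S'$, and readings $\tilde\phi_i(u)$ rounded to the lattice $(\rho^2/\sqrt d)\mathbb Z^d$.
\item \emph{Plan.} The team minimizes $\sum_i\tilde f_i(u_i,s)$ over $u\in X_\rho^N$ and $s\in S'$ subject to $\|\frac1N\sum_i\tilde\phi_i(u_i)-s\|\le2\rho^2$, and moves to the minimizer $u$.
\item \emph{Descend.} By averaging readings, the team estimates $\sigma(u)$ and then $\lambda(u)$. Robot $i$ forms an estimate $\hat G_i$ of~\eqref{eq:grad} and sets $v_i:=\Pi_X(u_i-\hat G_i)-u_i$. If $\norm{v_i}>\eps/2$, it moves to $u_i+\alpha v_i$. This step is repeated until no robot moves.
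\end{enumerate}
\end{algorithm}

Step 2 is a dynamic program on the spanning tree. For each $s\in S'$ and each lattice value of $\sum\tilde\phi_i$ over its subtree, a robot reports the least cost of that subtree. For fixed $d$, these tables have size polynomial in $N$ and $1/\eps$.

\begin{theorem}\label{th:det}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let Assumptions~\ref{ass:plant}--\ref{ass:net} hold and $\eps\in(0,1/2)$. For all $N$ and $d$, Algorithm~\ref{alg:det} with suitable $\alpha$ and $\eta$ solves every instance with mean travel at most $C\eps^{-(n-1)/(n+1)}$.
\item There are $L_0,\eps_0>0$, depending only on $n$, such that the following holds whenever
\begin{align}\label{eq:regime}
N\ge2,\quad d\ge2n,\quad L\ge L_0,\quad S=[0,3]^{2n}\times\{0\}^{d-2n},\quad \eps\le\eps_0.
\end{align}
For any $x(0)\in X^N$, every deterministic law that solves all instances has mean travel at least $c\eps^{-(n-1)/(n+1)}$ on some instance.
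\end{enumerate}
\end{theorem}

The second law rests on~\eqref{eq:grad}. A configuration is stationary when each robot is stationary for $f_i(\cdot,s)+\lambda\T\phi_i(\cdot)$ and the pair $(s,\lambda)$ is the one that the team produces. We therefore look for a self-consistent pair in $\Theta:=S\times\{\lambda\in\R^d:\norm\lambda\le L\}$.

Let $\delta\le1/2$ be a power of two. Let $\theta_j=(s_j,\lambda_j)$, $j=1,\dots,Q$, be a maximal $\delta$-separated subset of $\Theta$, so that $Q\le(1+4L/\delta)^{2d}$. For $\theta\in\Theta$, let the weights $\omega_j(\theta)$ be proportional to $\max\{0,2\delta-\norm{\theta-\theta_j}\}$ and sum to one. They are continuous in $\theta$. Set
\[
\ell_{ij}(y):=f_i(y,s_j)+\lambda_j\T\phi_i(y).
\]
The routine \textsc{Search} of Lemma~\ref{lem:search} inspects part of a table of values on $X_\delta$ and returns an almost stationary point. In a \emph{trial} of $\theta_j$, robot $i$ runs \textsc{Search} on its readings of $\ell_{ij}$, adding to each entry a fresh independent noise uniform on $[-\delta^2/2,\delta^2/2]$. If the output is $\xi$, the \emph{response} of the trial is $(\phi_i(\xi),\nabla_2f_i(\xi,s_j))\in\Theta$.

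\begin{algorithm}[H]
\caption{\textsc{Probe and Commit}}\label{alg:rand}
\begin{enumerate}
\item \emph{Probe.} The robots act independently, according to one of two variants.

(A) Each robot performs one trial, with $j$ uniformly random. Set $\pi:=1/Q$.

(B) With probability $\pi:=\eps^{n-1}$, a robot becomes a scout. A scout sweeps $X_\delta$, stores its readings, and performs all $Q$ trials from memory.
\item \emph{Agree.} For each $j$, the team adds the readings of the responses to $\theta_j$, divides by $\pi N$, and projects onto $\Theta$, obtaining $\hat R_j$. The root broadcasts a point $\theta^\star\in\Theta$ with $\|\theta^\star-\sum_j\omega_j(\theta^\star)\hat R_j\|\le\delta$.
\item \emph{Commit.} Each robot independently draws an index $j_i$ with probabilities $\omega_j(\theta^\star)$, performs a new trial of $\theta_{j_i}$, and stays at its output.
\end{enumerate}
\end{algorithm}

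The map $\theta\mapsto\sum_j\omega_j(\theta)\hat R_j$ sends $\Theta$ continuously into itself. By Brouwer's theorem it has a fixed point, so a search over a fine enough net finds $\theta^\star$. The output of \textsc{Search} may jump as $\theta$ varies. It is the random choice of $j_i$ that restores continuity.

\begin{theorem}\label{th:rand}
Let $n\ge2$, let Assumptions~\ref{ass:plant}--\ref{ass:net} hold, and let $\eps,\beta\in(0,1/2)$. With suitable $\delta$ and $\eta$, Algorithm~\ref{alg:rand} has the following properties on every instance.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge(C/\eps)^{2d+2}\log(1/(\eps\beta))$, variant (A) solves the instance with probability at least $1-\beta$. \emph{Every} robot travels at most $C\eps^{-(n-2)/n}$.
\item If $N\ge C\eps^{-(n+1)}\big(d\log(1/\eps)+\log(1/\beta)\big)$, then, with probability at least $1-\beta$, variant (B) solves the instance with mean travel at most $C\eps^{-(n-2)/n}$.
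\end{enumerate}
\end{theorem}

Since $(n-2)/n<(n-1)/(n+1)$, Theorems~\ref{th:det} and~\ref{th:rand} separate randomized from deterministic laws in every dimension $n\ge2$. The next result shows that, in the plane, a large team is needed for bounded travel. It also shows that optimal laws must sometimes go uphill.

\begin{theorem}\label{th:nec}
Let~\eqref{eq:regime} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $n=2$ and $T\ge1$. Suppose that, on every instance, a randomized law has probability at least $1/2$ of solving it with mean travel at most $T$. Then $T\ge cN^{-2}\eps^{-1/5}$.
\item For every $n\ge2$, there is an instance on which every continuous motion that starts at $x(0)=0$, satisfies $F(x(t))\le F(0)$ for all $t$, and converges to an $\eps$-stationary point has mean travel at least $c\eps^{-(2n-1)/(2n+1)}$.
\end{enumerate}
\end{theorem}

Part (ii) applies to the gradient flow emulated in~\cite{source}, and to its projected version.

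\begin{remark}\label{rem:ext}
All lower bounds are proved under the weaker requirement $\frac1N\sum_ir_i\le\eps$. For $N=2$, they also hold with $d=n$ and the plain barycentre $\sigma=(x_1+x_2)/2$. Indeed, in our instances with $N=2$ the aggregate is $(x_1,x_2)$. Robot 1 can write it as $(x_1,2\sigma-x_1)$ and robot 2 as $(2\sigma-x_2,x_2)$. This changes neither $F$ nor the positions at which two instances differ.
\end{remark}

\section{Closed-Loop System Analysis}
\label{sec:analysis}

The analysis has three steps.
\begin{enumerate}[label=(\roman*)]
\item We reduce the motion of the plants to polygons (Section~\ref{sec:reform}).
\item We analyze the solitary search, build a valley, and distribute it among the robots (Section~\ref{sec:prep}).
\item We prove the theorems (Sections~\ref{sec:p1}--\ref{sec:p3}).
\end{enumerate}

\subsection{System Reformulation}
\label{sec:reform}

Additive constants in $f_i$ are irrelevant. For the upper bounds, we fix $s^\circ\in S$ and normalize $f_i(x_i(0),s^\circ)=0$.

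\begin{lemma}\label{lem:way}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold and let $\eta>0$. Robot $i$ can follow any finite, adaptively chosen sequence of waypoints in $X$ so that:
\begin{enumerate}[label=(\alph*)]
\item it converges to the last waypoint, with travel at most $C(1+\Lambda)$, where $\Lambda$ is the length of the polygon through $x_i(0)$ and the waypoints;
\item at each waypoint $u$, and for any finitely many $s\in S$, it obtains $\phi_i(u)$, $\nabla\phi_i(u)$, $f_i(u,s)$, and $\nabla f_i(u,s)$ within $\eta$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:way} for the proof. We also need two elementary facts.

First, for $x,x'\in X^N$, Assumption~\ref{ass:cost} bounds both $\norm{\sigma(x)-\sigma(x')}$ and $\norm{\lambda(x)-\lambda(x')}$ by $C\norm{x-x'}/\sqrt N$. Hence
\[
\norm{G_i(x)-G_i(x')}\le C\big(\norm{x_i-x_i'}+\norm{x-x'}/\sqrt N\big).
\]
Thus $\nabla F$ is $L_F$-Lipschitz on $X^N$, with $L_F$ depending only on $L$. We take $L_F\ge L+L^2$, so that each $\nabla\ell_{ij}$ is also $L_F$-Lipschitz.

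Second, let $\psi$ have an $L_F$-Lipschitz gradient on an $m$-dimensional axis-parallel box $Y$ whose vertices lie on a grid of spacing $\rho$. Round a minimizer of $\psi$ to a vertex of its grid cell, at random and without bias. The linear term of the Taylor bound has mean zero, so
\begin{align}\label{eq:round}
\min_{\text{grid points of }Y}\psi\le\min_Y\psi+\tfrac12L_Fm\rho^2.
\end{align}

\subsection{Preparatory Results}
\label{sec:prep}

\begin{lemma}\label{lem:search}
Let $\ell$ have an $L_F$-Lipschitz gradient on $X$, let $\delta\le1/2$ be a power of two, and let $\tilde\ell:X_\delta\to\R$ satisfy $|\tilde\ell-\ell|\le\delta^2$. There is a deterministic routine, \textsc{Search}, that starts at the origin, inspects $\tilde\ell$ only at its waypoints, and returns $\xi\in X_\delta$ with $\res_X(\xi,\nabla\ell(\xi))\le C\delta$. Its polygon has length at most $C\delta^{-(n-2)/n}$.
\end{lemma}

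See Appendix~\ref{app:search} for the proof. Taking $\ell=F$ shows that a lone robot needs travel at most $C\eps^{-(n-2)/n}$.

We now prepare the lower bounds. Let $Z:=[0,1]^{2n}$, $0<h\le h_0$, $D:=c_0h^2$, and $0<\tau\le D$, where $c_0$ and $h_0$ are small constants depending only on $n$. Let $b\in\R^{2n}$ have all entries at least $\tau$, with sum at most $3D$. A polygon is \emph{admissible} if:
\begin{enumerate}[label=(P\arabic*)]
\item it starts at the origin in the direction $\one$, and its other vertices lie in $[1/8,7/8]^{2n}$;
\item it turns by at most $135^\circ$ at each vertex, its sides have length at least $100h$, and nonadjacent sides are at least $100h$ apart;
\item $b\T e\ge\tau$ for the unit direction $e$ of every side.
\end{enumerate}
Let $\Gamma$ be the curve obtained by replacing each corner with the circular arc tangent to the two sides at distance $5h$ from the vertex. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$, with $\chi'\le-1$ wherever $\chi\in[1/4,3/4]$. The \emph{valley} of the polygon is
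\begin{align}\label{eq:valley}
H(z):=b\T z-W(z),\quad W(z):=(2b\T z+D)\Psi(z),\quad \Psi(z):=\chi\big(\dist(z,\Gamma)/h\big).
\end{align}
Away from $\Gamma$, the function $H$ slopes down to the origin. Near $\Gamma$, the slope is reversed.

\begin{lemma}\label{lem:valley}
Consider an admissible polygon with last vertex $P$.
\begin{enumerate}[label=(\alph*)]
\item The nearest-point map onto $\Gamma$ is well defined and $2$-Lipschitz on $\{\dist(\cdot,\Gamma)\le h\}$. Moreover, $|W|\le7D$, $\norm{\nabla W}\le CD/h$, and $\nabla W$ is $CD/h^2$-Lipschitz, with $C$ independent of $c_0$.
\item Every $z\in Z$ with $\norm{z-P}>h$ satisfies $\res_Z(z,\nabla H(z))\ge\tau/10$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:valley} for the proof.

Next, we distribute a valley among the robots. We take $d=2n$, since further coordinates can be set to zero. Split the team into groups $g=1,2$ of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$, and let $\kappa_g:=N/N_g\in[1,3]$. Write $s=(s^1,s^2)\in\R^n\times\R^n$. Set $\phi_i(y):=(\kappa_1y,0)$ in group 1 and $\phi_i(y):=(0,\kappa_2y)$ in group 2. Then $\sigma^g$ is the barycentre of group $g$.

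Given an integer $K\ge2$, set
\begin{align}\label{eq:param}
\Delta:=\frac1{4K},\qquad \tau:=\frac{D\Delta}{2n},\qquad b:=\tau\one+D(e_1+e_{n+1}).
\end{align}
Let $q_{-1}=q_0:=\one/8\in X$. We consider \emph{sites} $q_1,\dots,q_K$, with first coordinates $a_k$, such that:
\begin{enumerate}[label=(S\arabic*)]
\item $q_k\in[1/4,7/8]\times[1/4,3/4]^{n-1}$ and $a_k\ge a_{k-1}+\Delta$;
\item $\dist(q_k,A_k)\ge100h$, where $A_k:=[0,q_0]\cup\bigcup_{1\le j<k}[q_{j-2},q_j]$.
\end{enumerate}
For odd $k$, let $g(k):=1$ and $P_k:=(q_k,q_{k-1})$. For even $k$, let $g(k):=2$ and $P_k:=(q_{k-1},q_k)$. Along the side $[P_k,P_{k+1}]$, group $g(k)$ rests at $q_k$ while the other group moves.

Let $H_k$ be the valley of the polygon $0,P_0,\dots,P_k$. The \emph{clue} $V_j:=H_{j+1}-H_j$ extends the valley by one side. We store it at $q_j$, in the costs of a set $J_j$ of at least $N/6$ robots of group $g(j)$. Let $w_{ij}:=N/|J_j|\le6$ for $i\in J_j$, let $w_{ij}:=0$ otherwise, and let $\zeta_j(y):=\chi(\norm{y-q_j}/(40h))$. The instance $\cI_k$ gives robot $i$ of group $g$ the cost
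\begin{align}\label{eq:hard}
f_i(y,s):=\tfrac12\norm{y-s^g}^2+H_1(s)+\sum_{j=1}^{k-1}w_{ij}\zeta_j(y)V_j(s).
\end{align}
It depends only on $q_1,\dots,q_k$ and $J_1,\dots,J_{k-1}$. By construction,
\begin{align}\label{eq:local}
\cI_k\text{ and }\cI_{k+1}\text{ differ only for }i\in J_k\text{ and }\norm{y-q_k}\le40h.
\end{align}

\begin{lemma}\label{lem:hard}
Let $q_1,\dots,q_k$ satisfy (S1) and (S2), and let $\tau\ge400\eps$. Then the polygons above are admissible, and $\cI_k$ satisfies Assumption~\ref{ass:cost} with $S=[0,3]^{2n}$ and some $L=L_0(n)$. If $x\in X^N$ and $\frac1N\sum_ir_i(x)\le\eps$, then:
\begin{enumerate}[label=(\alph*)]
\item $\sigma(x)$ is within $h$ of the last vertex $P_k$;
\item at least half of group $g(k)$ is within $4h$ of $q_k$.
\end{enumerate}
Assumption~\ref{ass:cost} and claim (a) also hold for the costs $f_i(y,s)=\frac12\norm{y-s^g}^2+H(s)$, where $H$ is the valley of any admissible polygon with $\tau\ge400\eps$.
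\end{lemma}

See Appendix~\ref{app:hard} for the proof. Below, a robot \emph{touches} a point when its distance from that point is at most $100h$. The points touched along a path of length $\Lambda$ form a set of volume at most $Ch^{n-1}(\Lambda+h)$.

\subsection{Proof of Theorem~\ref{th:det}}
\label{sec:p1}

\emph{Part (i).} Let $\alpha:=1/(2L_F)$. Choose $\eta\le\rho^2/2$ so small that $\|\hat G_i-G_i(u)\|\le\eps/8$ in Step 3. The survey has length at most $C\rho^{-(n-1)}$.

Since $\|\tilde\phi_i-\phi_i\|\le\rho^2$ on the grid, every $u\in X_\rho^N$ is feasible in Step 2 for some $s\in S'$. Every feasible pair satisfies $\norm{\sigma(u)-s}\le3\rho^2$, so its objective is within $CN\rho^2$ of $F(u)$. By~\eqref{eq:round} with $m=Nn$, the planned point satisfies
\begin{align}\label{eq:gap}
F(u)\le\min_{X^N}F+CN\rho^2.
\end{align}
In Step 3, the projection inequality gives $\hat G_i\T v_i\le-\norm{v_i}^2$. Summing over the robots that move, for which $\norm{v_i}>\eps/2$, the next waypoint $u^+\in X^N$ satisfies
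\begin{align*}
F(u^+)-F(u)&\le\sum_i\Big(-\alpha\norm{v_i}^2+\frac{\alpha\eps}8\norm{v_i}+\frac{L_F\alpha^2}2\norm{v_i}^2\Big)\\
&\le-\frac\alpha2\sum_i\norm{v_i}^2\le-\frac\eps4\sum_i\norm{u_i^+-u_i}.
\end{align*}
By~\eqref{eq:gap}, the moves of Step 3 have total length at most $CN\rho^2/\eps$. Each has length at least $\alpha\eps/2$, so the algorithm stops. At that point $r_i\le\eps/2+\eps/8$ for all $i$. By Lemma~\ref{lem:way}, the mean travel is at most $C(\rho^{-(n-1)}+\rho^2/\eps)\le C\eps^{-(n-1)/(n+1)}$.

\emph{Part (ii).} Let $K:=\lfloor c_1h^{-(n-1)}\rfloor$, with a small constant $c_1$ fixed below. By~\eqref{eq:param}, $\tau\ge ch^{n+1}$. Thus $\tau\ge400\eps$ if $h=C\eps^{1/(n+1)}$ with $C$ large, and then $K\ge c\eps^{-(n-1)/(n+1)}$ for small $\eps$. We may assume that the mean travel is at most $K$ on every instance. We construct an instance on which it is at least $K/2400$.

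Let $x^{(k)}$ denote the trajectory on $\cI_k$, and set $t_0:=0$. At stage $k$ we choose $q_k$, a time $t_k>t_{k-1}$, and the set $J_k$, in such a way that all later trajectories agree with $x^{(k)}$ on $[0,t_k]$. When stage $k$ begins, the motion on $[0,t_{k-1}]$ is therefore determined.

\emph{Choice of the site.} For $q\in\R^n$, let $\mu_k(q)$ be the fraction of the team that has touched $q$ by time $t_{k-1}$, plus $1$ if $\dist(q,A_k)<100h$. The function $\mu_k$ is nondecreasing in $k$, and $\int\mu_k\le Ch^{n-1}K$. Call $a\in\R$ \emph{crowded} if the average of $\mu_k$ over the slice $\{a\}\times[1/4,3/4]^{n-1}$ exceeds $1/24$. For $c_1$ small, the crowded set has measure at most $1/8$.

Among the uncrowded values $a\ge\max\{1/4,a_{k-1}+\Delta\}$, choose $a_k$ within $\Delta$ of the infimum. The intervals skipped before reaching these infima at stages $1,\dots,k$ are disjoint, and they are all crowded at stage $k$. Hence
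\[
a_k\le\tfrac14+2K\Delta+\tfrac18=\tfrac78.
\]
Let $\nu(q)$ be the fraction of the team within $1/100$ of $q$ at time $t_{k-1}$. By considering the second coordinate, the average of $\nu$ over a slice is at most $1/25$. So the slice at $a_k$ contains a point $q_k$ with
\begin{align}\label{eq:fresh}
\mu_k(q_k)+\nu(q_k)<1/12.
\end{align}
This point satisfies (S1) and (S2), and it determines $\cI_k$.

\emph{Cost of the stage.} Let $t_k$ be the first time by which at least half of group $g(k)$ has touched $q_k$ along $x^{(k)}$. It is finite, because the law solves $\cI_k$ and Lemma~\ref{lem:hard}(b) applies. Half a group is at least $N/6$ robots. By~\eqref{eq:fresh}, $t_k>t_{k-1}$, and at least $N/12$ robots each travel at least $1/100-100h\ge1/200$ during $[t_{k-1},t_k]$.

\emph{Placing the clue.} Let $J_k$ consist of the robots of group $g(k)$ that have not touched $q_k$ strictly before $t_k$. They form more than half of the group, and they stay at distance at least $100h$ from $q_k$ on $[0,t_k]$. By~\eqref{eq:local} and (C), $x^{(k+1)}=x^{(k)}$ on $[0,t_k]$, however $q_{k+1}$ is chosen. This completes stage $k$.

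On $\cI_K$, each of the $K$ stages adds at least $1/2400$ to the mean travel. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:rand}}
\label{sec:p2}

We use the vector Bernstein inequality, which follows from~\cite[Th.~3.4]{pinelis}. If $Y_i$ are independent centered vectors in a Euclidean space, with $\norm{Y_i}\le M$ and $\sum_i\E\norm{Y_i}^2\le v$, then
\begin{align}\label{eq:bern}
\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2Mt/3}\Big).
\end{align}
Take $\delta\in[c_2\eps/2,c_2\eps]$, with a small constant $c_2$ fixed below. In both variants, the hypothesis on $N$ ensures that
\begin{align}\label{eq:samples}
\pi N\ge C\delta^{-2}\log(Q/\beta),
\end{align}
with $C$ as large as needed.

\emph{Reading errors.} Call a trial \emph{ideal} if it uses the exact values of $\ell_{ij}$, plus the noise. Let $R_{ij}$ be its random response, and let $\bar R_j:=\frac1N\sum_i\E R_{ij}\in\Theta$.

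Actual readings of $\ell_{ij}$ have error at most $(1+L)\eta$, which we take below $\delta^2/2$. Hence Lemma~\ref{lem:search} applies to every trial. Given the past, the law of a new table entry is within $(1+L)\eta/\delta^2$ of the ideal law in total variation. At most $N(Q+1)|X_\delta|$ entries are drawn. So, for small $\eta$, each of Steps 1 and 3 can be coupled, conditionally on its past, with independent ideal trials, in such a way that all outputs coincide with probability at least $1-\beta/8$. We also take $2\eta/\pi\le\delta$, so that errors in reading the responses change $\hat R_j$ by at most $\delta$.

\emph{Concentration.} For fixed $j$, the robots try $\theta_j$ independently, each with probability $\pi$. Apply~\eqref{eq:bern} to the ideal trials, with $M=4L/(\pi N)$, $v=4L^2/(\pi N)$, and $t=\delta$. By~\eqref{eq:samples}, a union bound, and the coupling, we have $\|\hat R_j-\bar R_j\|\le2\delta$ for all $j$, except with probability $3\beta/8$.

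Now condition on Steps 1 and 2. Let $\xi=(\xi_1,\dots,\xi_N)$ be the outputs of Step 3, and let $\bar\theta$ be the average of their exact responses. For ideal trials, $\bar\theta$ is an average of independent vectors in $\Theta$, with mean $\sum_j\omega_j(\theta^\star)\bar R_j$. By~\eqref{eq:bern}, \eqref{eq:samples}, and the coupling, it is within $\delta$ of that mean, except with probability $3\beta/8$. On these events, $\|\bar\theta-\theta^\star\|\le4\delta$. Since $\norm{\theta_{j_i}-\theta^\star}\le2\delta$, we get
\[
\|\bar\theta-\theta_{j_i}\|\le6\delta\qquad\text{for all }i.
\]

\emph{Stationarity.} The first block of $\bar\theta$ is $\sigma(\xi)$, so $\norm{\sigma(\xi)-s_{j_i}}\le6\delta$ for all $i$. The second block is $\frac1N\sum_i\nabla_2f_i(\xi_i,s_{j_i})$, which is therefore within $6L\delta$ of $\lambda(\xi)$. Hence $\norm{\lambda(\xi)-\lambda_{j_i}}\le6(1+L)\delta$. By~\eqref{eq:grad}, $\norm{G_i(\xi)-\nabla\ell_{ij_i}(\xi_i)}\le C\delta$. Lemma~\ref{lem:search} then gives $r_i(\xi)\le C\delta\le\eps$ for all $i$, provided $c_2$ is small.

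\emph{Travel.} In variant (A), each robot runs \textsc{Search} twice, and Lemmas~\ref{lem:way} and~\ref{lem:search} give the claim. In variant (B), each robot physically runs it once, and each scout travels an additional $C\delta^{-(n-1)}$ at most. By~\eqref{eq:bern} and~\eqref{eq:samples}, there are at most $2\pi N$ scouts, except with probability $\beta/4$. They then add at most $2\pi C\delta^{-(n-1)}\le C$ to the mean travel. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:nec}}
\label{sec:p3}

\emph{Part (i).} Since $T\ge1$, we may assume $N\le\eps^{-1/10}$. Let $K:=\lceil\eps^{-1/5}\rceil$, and choose $h$ so that $\tau=400\eps$ in~\eqref{eq:param}. Then $h\le C\eps^{2/5}$, so $100h\le\min\{\Delta,1/(80N)\}$ for small $\eps$. Draw the sites independently, with $q_k$ uniform in
\[
U_k:=\big[\tfrac14+(2k-1)\Delta,\ \tfrac14+2k\Delta\big]\times\big[\tfrac14,\tfrac34\big].
\]
These rectangles have area $1/(8K)$ and are separated by gaps of width $\Delta$, so (S1) and (S2) hold. Let $J_k$ be the whole group $g(k)$.

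Fix a seed for which the law solves $\cI_K$ with mean travel at most $T$ with probability at least $1/2$ over the sites. Modify the law by freezing all robots when their total travel reaches $2NT$. This preserves (C) and does not alter successful runs.

Let $t_0:=0$, and let $t_k\in[0,\infty]$ be the first time at which any robot touches $q_k$ along $x^{(k)}$. By~\eqref{eq:local} and (C), $x^{(k+1)}=x^{(k)}$ up to time $t_k$. Hence the motion $x^{(k)}$ up to time $t_{k-1}$ depends only on $q_1,\dots,q_{k-1}$. Let $E_k$ be the set of points that it touches. This set has area at most $ChNT$.

Call $q_k$ \emph{fresh} if $q_k\notin E_k$. In that case $t_k\ge t_{k-1}$ and $E_k\subseteq E_{k+1}$. Since the $U_k$ are disjoint, the probability that some site is not fresh is
\[
8K\;\E\sum_{k=1}^K 1_{\{q_1,\dots,q_{k-1}\text{ fresh}\}}\operatorname{area}(E_k\cap U_k)\le CKhNT.
\]
If the right-hand side exceeds $1/5$, then $T\ge cN^{-1}\eps^{-1/5}$ and we are done. Assume it does not.

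Call $q_k$ \emph{close} if $t_{k-1}<\infty$ and some robot is within $1/(40N)$ of $q_k$ at that time. Given the earlier sites, this has probability at most $1/10$, as the second coordinate shows. By Markov's inequality, more than $K/2$ sites are close with probability at most $1/5$.

Thus, for some choice of sites, the law succeeds, all sites are fresh, and at most $K/2$ are close. Lemma~\ref{lem:hard}(b) gives $t_K<\infty$. Summing over the intervals $[t_{k-1},t_k]$, we obtain
\[
NT\ge\frac K2\Big(\frac1{40N}-100h\Big)\ge\frac K{160N},
\]
which proves the claim.

\emph{Part (ii).} Consider the grid $\one/4+200h\mathbb Z^{2n}$ inside $[1/4,1/2]^{2n}$. Starting at $\one/4$, visit each node once by a back-and-forth path along which the first coordinate never decreases. Its length $\Lambda$ is of order $h^{-(2n-1)}$. Shift the point at arclength $t$ by $te_1/(4\Lambda)$, and prepend the side $[0,\one/4]$. Set $\tau:=D/(16\sqrt{2n}\,\Lambda)$ and $b:=\tau\one+De_1$.

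The resulting polygon is admissible. Condition (P1) is clear. For (P2), all turns are at most $90^\circ$. Two nonadjacent edges of the grid path are separated by $200h$ in some coordinate, and the shift does not reduce this separation. Along every edge except the first, some coordinate is at least $1/4+200h$, which separates the edge from $[0,\one/4]$. For (P3), every unit direction $e$ has first component at least $1/(8\Lambda)$, so $b\T e\ge D/(8\Lambda)-\sqrt{2n}\,\tau\ge\tau$.

Choose $h=C\eps^{1/(2n+1)}$ so that $\tau\ge400\eps$, and take $f_i(y,s)=\frac12\norm{y-s^g}^2+H(s)$. Then $F(x)\ge NH(\sigma(x))$ and $F(0)=-ND$, so $H(\sigma(x(t)))\le-D$ for all $t$. At distance exactly $h$ from $\Gamma$, we have $H(z)=b\T z\ge-3Dh>-D$. Hence $\sigma(x(t))$ stays within $h$ of $\Gamma$.

By Lemma~\ref{lem:hard}(a), its nearest point on $\Gamma$ runs from the origin to within $2h$ of the last vertex. By Lemma~\ref{lem:valley}(a), the path $\sigma(x(\cdot))$ has length at least $c\Lambda$. This length is at most three times the mean travel, and $\Lambda\ge c\eps^{-(2n-1)/(2n+1)}$. \hfill$\square$

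\section{Multi-robot Surveillance}
\label{sec:surv}

In the surveillance scenario of~\cite{source}, planar robots trade off their distance from an intruder at $y_i$, the altitude $z_{\rm alt}$, and their distance from a weighted barycentre:
\[
f_i(x_i,\sigma)=\gamma_1\norm{x_i-y_i}^2-z_{\rm alt}(x_i)+\gamma_2\norm{x_i-\sigma}^2.
\]
Here $n=d=2$. On a square workspace, Assumption~\ref{ass:cost} holds if the weights and intruder positions are bounded and $\nabla z_{\rm alt}$ is bounded and Lipschitz. The robots of that scenario are unicycles. Our upper bounds use the plants only through Lemma~\ref{lem:way}, whose conclusion holds for a unicycle that knows its pose, turns on the spot, and drives straight.

Thus any such team can reach an $\eps$-stationary configuration with mean travel $O(\eps^{-1/3})$. For a fixed failure probability, bounded mean travel suffices once $N\ge C\eps^{-3}\log(1/\eps)$. Once $N\ge C\eps^{-6}\log(1/\eps)$, the travel of every single robot is bounded. Our lower bounds concern the whole class of Assumption~\ref{ass:cost}, and we do not claim them for this particular cost.

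\section{Conclusion}

For smooth nonconvex aggregative costs on a cube, with $n\ge2$, $N\ge2$, and $d\ge2n$, we determined the optimal mean travel of deterministic laws up to a constant independent of the team size. We also showed that large randomized teams do strictly better, with bounded travel in the plane. The guarantees concern stationarity rather than minimality, and the planning steps take computation exponential in $d$. The randomized exponent for a fixed planar team remains open between $1/5$ and $1/3$. So does the exact team size at which bounded travel becomes possible, as well as the optimality of the exponent $(n-2)/n$ for $n\ge3$.

\appendices

\section{Proof of Lemma~\ref{lem:way}}
\label{app:way}

Let $u^0:=x_i(0)$ and $\eta_0:=0$. Let $u^1,u^2,\dots$ be the successive references, including the intermediate stops introduced below. For any prescribed $\eta_k\le2^{-k}$, Assumption~\ref{ass:plant} provides a known holding time after which $\|x_i-u^k\|\le\eta_k$. While $u^k$ is held, the robot travels at most $L^3(\|u^k-u^{k-1}\|+\eta_{k-1})$. Summing over $k$ proves (a).

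Measurements taken after the holding time differ from their values at $u^k$ by at most $C\eta_k$. It remains to recover the values of $f_i$. Subdivide the $j$-th side of the polygon by stops at spacing at most $\gamma_j$, which does not lengthen it. A Riemann sum of the measurements of $\nabla_1f_i(\cdot,s^\circ)$ gives the increment of $f_i(\cdot,s^\circ)$ along that side, with error at most $C(\gamma_j+\max\eta_k)$, where the maximum is over its stops. Choose the parameters so that these errors sum to at most $\eta/2$. A Riemann sum of $\nabla_2f_i$ along $[s^\circ,s]$ then gives $f_i(u,s)$ within $\eta$, without further waypoints. \hfill$\square$

\section{Proof of Lemma~\ref{lem:search}}
\label{app:search}

Call $u\in X_\delta$ \emph{settled} if $\tilde\ell(v)\ge\tilde\ell(u)-\delta^2$ for each axis neighbor $v\in X_\delta$. At a settled point, the derivative of $\ell$ towards each neighbor is at least $-(3+L_F/2)\delta$. Hence $\res_X(u,\nabla\ell(u))\le C\delta$. A \emph{descent step} inspects the neighbors of $u$. If $u$ is settled, the routine returns it. Otherwise it moves to the best neighbor. A step has length at most $C\delta$, and a move lowers $\tilde\ell$ by more than $\delta^2$.

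The routine maintains a box $Y$ and a pivot $u\in Y\cap X_\delta$, initially $X$ and the origin. Two invariants hold. Each facet of $Y$ lies in $\partial X$ or in an earlier cut, and $\tilde\ell(u)$ is strictly below $\tilde\ell$ at every grid point of the earlier cuts.

Suppose that the longest side of $Y$ has length $a\ge2\delta$. The next cut $\Sigma$ is the cross-section of $Y$ that bisects this side. All sides have length $a$ or $a/2$. Let $\rho$ be the largest power of two not exceeding $\min\{a/2,(a^{n-1}\delta)^{1/n}\}$. Then $\rho\ge\delta$ and $\rho\ge\frac14(a^{n-1}\delta)^{1/n}$.

Sweep $\Sigma\cap X_\rho$ line by line, and replace the pivot by the best of these points if that point is better. By~\eqref{eq:round},
\[
\tilde\ell(u)\le\min_{\Sigma\cap X_\delta}\tilde\ell+(nL_F+2)\rho^2.
\]
Then perform $\lceil(nL_F+2)\rho^2/\delta^2\rceil$ descent steps. If the routine has not returned, the pivot is now strictly better than every grid point of $\Sigma$. It has never met an earlier cut, so it is still in $Y$. Keeping the half of $Y$ that contains it restores the invariants.

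If $Y$ becomes a single grid cell, the pivot is a vertex of $Y$ that lies on no cut. It is therefore a corner of $X$ whose neighbors all lie on cuts. So it is settled, and the routine returns it.

A round with longest side $a$ has length at most
\[
C\big(a^{n-1}\rho^{-(n-2)}+\rho^2/\delta\big)\le Ca^{2(n-1)/n}\delta^{-(n-2)/n}.
\]
Each value $a=1,\frac12,\frac14,\dots$ occurs in at most $n$ rounds. Summing the geometric series completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:valley}}
\label{app:valley}

\emph{Part (a).} Each arc has radius at least $5h\cot67.5^\circ>2h$. Consider a ball of radius $2h$. If its center is within $20h$ of a vertex, then (P2) shows that, inside the ball, $\Gamma$ coincides with a line, a ray, or two coplanar rays joined by such an arc. Otherwise the ball meets at most one straight side, because at distance $18h$ or more from their common vertex, adjacent sides are at least $18h\sin45^\circ>4h$ apart. Every point at distance less than $2h$ from one of these model curves has a unique nearest point on it. Hence the same is true of $\Gamma$.

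By~\cite[Th.~4.8]{federer}, for a closed set with this property the nearest-point map $z\mapsto\bar z$ is $2$-Lipschitz within distance $h$, and the squared distance has gradient $2(z-\bar z)$ there. Since $\chi$ is constant near $0$, it follows that $\norm{\nabla\Psi}\le C/h$ and that $\nabla\Psi$ is $C/h^2$-Lipschitz. Finally, $\norm b\le3D$, and $|b\T z|\le3D$ on the support of $\Psi$. This proves (a).

\emph{Part (b).} Let
\[
G:=\nabla H(z)=(1-2\Psi)b-(2b\T z+D)\nabla\Psi.
\]
For small $c_0$, $\norm G\le h$. Let $z^+:=\Pi_Z(z-G)$. For $y\in Z$, the projection inequality gives $G\T(z^+-y)\le(z-z^+)\T(z^+-y)\le\norm{z-z^+}\norm{z-y}$. Hence
\[
G\T(z-y)\le\res_Z(z,G)\,\big(h+\norm{z-y}\big).
\]
It therefore suffices to find $y\in Z$ such that
\begin{align}\label{eq:witness}
\norm{z-y}\ge h/4,\qquad G\T(z-y)\ge\tfrac\tau2\norm{z-y}.
\end{align}

If $\Psi(z)=0$, then $G=b$ and $\norm z\ge h/4$, so $y=0$ works. Assume $\Psi(z)>0$, and let $e$ be the unit tangent of $\Gamma$ at $\bar z$. On an arc, $e$ is a nonnegative combination of two side directions with coefficients summing to at least one. So (P3) gives $b\T e\ge\tau$ everywhere on $\Gamma$. We have $\bar z\ne P$, and $\bar z=0$ only if $z=0$. Hence $z-\bar z$ is orthogonal to $e$. Moreover, $-\nabla\Psi$ is a nonnegative multiple of $z-\bar z$, and $2b\T z+D\ge D$. There are three cases.

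If $\Psi>3/4$, take $y=z+he$. Then $G\T(z-y)=h(2\Psi-1)b\T e\ge\tau h/2$. We have $y\in Z$ by (P1): either $e$ is parallel to $\one$ and $z$ is far from the upper faces of $Z$, or $z$ is far from all faces.

If $1/4\le\Psi\le3/4$, take $y=\bar z$. Then $\norm{z-y}\ge h/4$ and $\norm{\nabla\Psi}\ge1/h$. Thus $G\T(z-y)\ge(D/h-3D)\norm{z-y}\ge\tau\norm{z-y}$.

Finally, let $\Psi<1/4$. If $\bar z$ lies on the first straight piece of $\Gamma$, take $y=0$. Then $(z-\bar z)\T z\ge0$, so $G\T z\ge b\T z/2\ge\tau\norm z/2$, and $\norm z\ge\dist(z,\Gamma)\ge h/4$. Otherwise $z$ is far from all faces, and $y=z-he$ gives $G\T(z-y)=h(1-2\Psi)b\T e\ge\tau h/2$.

In all cases~\eqref{eq:witness} holds. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hard}}
\label{app:hard}

\emph{Admissibility.} Condition (P1) follows from (S1). The cosine of the turn at $P_0$ is at least $-1/\sqrt2$, and all later turns are right angles. By (S2), each side has length at least $100h$. For $j\ge1$, block $g(j)$ equals $q_j$ on $[P_j,P_{j+1}]$, whereas it lies in $A_j$ on every earlier nonadjacent side. So (S2) gives (P2). On $[P_{j-1},P_j]$, one block moves by $q_j-q_{j-2}$, which has norm at most $\sqrt n$ and first component at least $\Delta$. Hence $b\T e\ge D\Delta/\sqrt n-\tau\sqrt n\ge\tau$. On the first side, (P3) is immediate.

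\emph{Regularity.} The curves defining $H_j$ and $H_{j+1}$ differ only within $5h$ of $[P_j,P_{j+1}]$. So $V_j$ is supported within $6h$ of that side. In particular, each point lies in at most two supports, and
\begin{align}\label{eq:supp}
s\in\operatorname{supp}V_j\quad\Longrightarrow\quad\|s^{g(j)}-q_j\|\le6h.
\end{align}
The functions $\zeta_j$ have disjoint supports, by (S2). Their first and second derivatives are bounded by $C/h$ and $C/h^2$. Together with Lemma~\ref{lem:valley}(a), this gives Assumption~\ref{ass:cost} with $L$ depending only on $n$.

\emph{Stationary points.} Write $\sigma=\sigma(x)\in Z$. The quadratic terms of~\eqref{eq:hard} contribute nothing to $\lambda$, because $\sigma^g$ is the barycentre of group $g$. Thus, for $i$ in group $g$,
\[
x_i-G_i(x)=\sigma^g-\kappa_g\lambda^g-z_i,
\]
where
\begin{align*}
\lambda&=\nabla H_1(\sigma)+\sum_{j<k}m_j\nabla V_j(\sigma),\qquad m_j:=\frac1N\sum_iw_{ij}\zeta_j(x_i)\in[0,1],\\
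z_i&:=\sum_{j<k}w_{ij}V_j(\sigma)\nabla\zeta_j(x_i).
\end{align*}
For small $c_0$, Lemma~\ref{lem:valley}(a) gives $\norm{z_i}\le h$, $\norm\lambda\le h/3$, and $\sum_j\norm{\nabla V_j(\sigma)}\le h$.

Call robot $i$ \emph{good} if $r_i\le h$. The fraction of the team that is not good is at most $\eps/h<1/12$. Since $\sigma^g\in X$, a good robot satisfies
\begin{align}\label{eq:good}
\norm{x_i-\sigma^g}\le r_i+\norm{\kappa_g\lambda^g+z_i}\le3h.
\end{align}
Suppose $\sigma\in\operatorname{supp}V_j$. By~\eqref{eq:supp} and~\eqref{eq:good}, every good robot of group $g(j)$ is within $9h$ of $q_j$, where $\zeta_j=1$ and $\nabla\zeta_j=0$. Hence $1-m_j\le6\eps/h$ for such $j$, and $z_i=0$ for all good robots. Since $H_k=H_1+\sum_{j<k}V_j$, we obtain
\[
\norm{\lambda-\nabla H_k(\sigma)}\le6\eps,\qquad \frac1N\sum_i\norm{z_i}\le\eps.
\]

Let $y^g:=\Pi_X\big(\sigma^g-\kappa_g(\nabla H_k(\sigma))^g\big)$. Each robot of group $g$ satisfies $\norm{x_i-y^g}\le r_i+\norm{z_i}+18\eps$. Averaging over the group gives $\norm{\sigma^g-y^g}\le24\eps$. Shortening the step from $\kappa_g$ to $1$ does not increase any coordinate of this residual in absolute value. Therefore
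\[
\res_Z(\sigma,\nabla H_k(\sigma))\le24\sqrt2\,\eps<\tau/10.
\]
Lemma~\ref{lem:valley}(b) now gives (a), and~\eqref{eq:good} gives (b). The last claim of the lemma is the same argument with $H$ in place of $H_1$ and no clues. \hfill$\square$

\end{document}
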